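# Nonparametric EM and Multi-View Mixtures: Maximum Smoothed Likelihood is Efficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric EM is a standard method for clustering data that consist of several conditionally independent views. It ascends a likelihood in which each class density is smoothed in the log-domain. The maximiser of this objective was recently shown to be consistent, but whether it estimates the mixing weights efficiently, at the parametric rate, has remained open. We prove that it does when the classes overlap and the bandwidth is chosen in an explicit range. Our main result is a finite-sample expansion around the efficient influence function, valid for general sample spaces and kernels. For scalar views with Lipschitz class probabilities, it gives efficiency for every bandwidth $n^{-1/2}\ll h\ll n^{-1/4}$, and an example shows that the upper limit is necessary. The views need not have densities, and the rate depends on their intrinsic dimension. The same expansion shows that histogram maximum likelihood is efficient for refining partitions with $o(\sqrt n)$ cells, with no smoothness assumption.

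## 1 Introduction: Mixtures, smoothing and efficiency

Multi-view mixtures are among the basic models of unsupervised learning (Hall and Zhou, 2003; Anandkumar et al., 2014; Song et al., 2014). A hidden label $Z\in\{1,\dots,m\}$ is drawn with probabilities $\pi$, and we observe $J\ge3$ views $X=(X_1,\dots,X_J)$ that are independent given $Z$. No parametric form is imposed. The model is identifiable up to relabelling once the class-conditional laws are linearly independent in three views (Allman et al., 2009).

Given independent observations $X^1,\dots,X^n$, the task is to fit weights $\lambda_k$ and densities $f_{kj}$, which we collect in $\theta=(\lambda,f)$. The ordinary likelihood is unbounded. Levine, Hunter and Chauveau (2011) replace it with the *smoothed likelihood*,
$$
L_n(\theta)=\frac1n\sum_{i=1}^n\log\sum_{k=1}^m\lambda_k\exp\Big(\sum_{j=1}^J (K_j\log f_{kj})(X^i_j)\Big),\tag{1}
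$$
where $K_j\varphi(x)=\int K_j(x,y)\varphi(y)\,dy$ and $K_j$ is typically a Gaussian kernel of bandwidth $h$.

Let $w^\theta_k(X^i)$ be the share of the $k$th term in the mixture sum. The objective is increased by the update
$$
\lambda_kf_{kj}(y)\ \leftarrow\ \frac1n\sum_{i=1}^n w_k^\theta(X^i)K_j(X_j^i,y),\tag{2}
$$
which alternates soft labelling with weighted kernel density estimation. This is the monotone version of the nonparametric EM algorithm of Benaglia et al. (2009).

The usual reason to prefer likelihood to moment methods is efficiency. That reason has not been available for (1). Consistency and convergence rates were obtained only recently (Du Roy de Chaumaray et al., 2025), and to our knowledge no $\sqrt n$ limit law is known. The objective is non-concave, its mixture components do not integrate to one, and $\log f_{kj}$ is unbounded over the parameter space.

We establish three results:

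1. Every global maximiser estimates $\pi$ efficiently over an explicit range of bandwidths.
2. The customary bandwidth $h\asymp n^{-1/5}$ can produce an error of exact order $n^{-2/5}$.
3. From a sufficiently accurate starting point, $n$ steps of (2) yield an estimator with the same guarantee as the global maximiser.

## 2 Log-domain smoothing separates labels from geometry

Kernel density estimates are biased near boundaries and jumps, and data on a submanifold have no density to estimate. In this section we show why these effects do not reach the fitted labels.

### 2.1 General views and kernels

Let each $X_j$ take values in a standard Borel space, and let $K_j(x,\cdot)$ be a probability density on another such space. Draw jittered views $Y_j\sim K_j(X_j,\cdot)$, independently given $(Z,X)$. They are used only in the analysis.

Write $\mu_j$ for the density of $Y_j$ and $f^*_{kj}$ for its density given $Z=k$. Then $Y$ is itself a multi-view mixture, with parameter $\theta^*=(\pi,f^*)$. We assume throughout that $\mu_j>0$ and $K_j|\log\mu_j|<\infty$. This holds for Gaussian kernels, and for histograms once null cells are discarded.

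We use the class probabilities
$$
\rho_{kj}(x_j)=\mathbb P(Z=k\mid X_j=x_j),\qquad \bar\rho_{kj}(y_j)=\mathbb P(Z=k\mid Y_j=y_j),\qquad w_k(x)=\mathbb P(Z=k\mid X=x),
$$
and write $\rho_j,\bar\rho_j,w$ for the corresponding vectors. Empirical and population averages over $X$ are denoted $P_n$ and $P$, and $K$ is the product of the kernels.

### 2.2 The marginals cancel

For a parameter $\theta$, define
$$
V(z,y)=\log\frac{\lambda_z}{\pi_z}+\sum_j\log\frac{f_{zj}}{f^*_{zj}}(y_j),\qquad
\zeta(z,x)=\sum_j\big(K_j\log\bar\rho_{zj}-\log\rho_{zj}\big)(x_j),
$$
and set $U=KV+\zeta$. Here $V$ measures estimation error and $\zeta$ measures smoothing error.

**Proposition 2.1.** *Suppose the $\rho_{kj}$ are bounded away from zero. Up to an additive term that does not depend on $\theta$, we have $L_n(\theta)=P_n\ell_\theta$, where*
$$
\ell_\theta(x)=\log\sum_z w_z(x)e^{U(z,x)}.
$$
*Moreover, $w^\theta_z(x)\propto w_z(x)e^{U(z,x)}$.*

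*Proof.* Bayes' rule gives $f^*_{zj}=\mu_j\bar\rho_{zj}/\pi_z$ and $w_z\propto\pi_z^{1-J}\prod_j\rho_{zj}$. Hence
$$
\log\lambda_z+\sum_jK_j\log f_{zj}=U(z,\cdot)+\log\Big(\pi_z^{1-J}\prod_j\rho_{zj}\Big)+\sum_jK_j\log\mu_j .
$$
The last term depends on neither $z$ nor $\theta$, so it factors out of the sum over classes. ∎

The support, tails and singularities that the classes share are all carried by $\mu_j$, which has disappeared. Smoothness will therefore be needed only for the class probabilities. The argument relies on smoothing after taking logarithms, since ordinary convolution does not respect products.

## 3 Efficiency of maximum smoothed likelihood

### 3.1 The efficiency bound

We describe the conditioning of the model by one number $\Lambda\ge2$.

**Assumption 3.1 (Identifiability).** For $j=1,2,3$, we have $\mathbb E[\rho_j(X_j)\rho_j(X_j)^\top]\succeq I/\Lambda$.

This holds for some $\Lambda$ exactly when the weights are positive and the class laws are linearly independent in these three views. It implies $\pi_k\ge1/\Lambda$.

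**Assumption 3.2 (Overlap).** For all $k$ and $j$, we have $\rho_{kj}\ge1/\Lambda$.

This restricts the ratios between class laws and places no lower bound on any density. Corollary 3.5 relaxes it to a moment condition.

Call a function *additive* if it has the form $F(z,x)=\sum_jF_j(z,x_j)$. The scores of the model are the functions $\mathbb E[F\mid X]$, with $F$ additive and centred. Let $\mathcal T$ be the $L^2$ closure of all $\mathbb E[F\mid X]$ with bounded summands $F_j$, and let $\chi_k(z)=\mathbf 1\{z=k\}-\pi_k$. The *efficient influence function* of $\pi_k$ is the unique $\psi_k\in\mathcal T$ satisfying
$$
\mathbb E[\psi_k(X)F(Z,X)]=\mathbb E[\chi_k(Z)F(Z,X)]\quad\text{for all such }F.\tag{3}
$$
It exists under Assumption 3.1, by Lemma B.2.

We call $\hat\lambda$ *efficient* if, after relabelling,
$$
\hat\lambda-\pi=P_n\psi+o_P(n^{-1/2}).
$$
Such an estimator is regular, and $\sqrt n(\hat\lambda-\pi)$ converges to $N(0,\mathbb E\psi\psi^\top)$, which is the optimal limit among regular estimators (van der Vaart, 1998, Section 25.3).

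### 3.2 A finite-sample expansion

The kernels enter through two quantities:
$$
\beta^2=\sum_j\mathbb E\big|\rho_j(X_j)-\bar\rho_j(Y_j)\big|^2,\qquad
\mathcal N=\sum_j\int\frac{\mathbb E[K_j(X_j,y)^2]}{\mu_j(y)}\,dy .
$$
The first is the label information lost by jittering. The second is an effective number of parameters. It equals the total number of cells for histograms, and we assume it is finite.

Parameters are compared in the Hellinger-type distance
$$
d(\theta,\theta')^2=\sum_k\big(\sqrt{\lambda_k}-\sqrt{\lambda'_k}\big)^2+\sum_{k,j}\int\big(\sqrt{f_{kj}}-\sqrt{f'_{kj}}\big)^2 .
$$
Let $r(\theta)$ be the $L^1$ distance between the two sides of (2), summed over $k$ and $j$. We call $\theta$ an *$\eta$-solution* if
$$
L_n(\theta)\ge L_n(\theta^*)-\eta\qquad\text{and}\qquad r(\theta)\le\eta .
$$
Every global maximiser is a $0$-solution (Appendix A). We write $A\lesssim B$ when $A\le\Lambda^CB$ for some $C$ depending only on $m$ and $J$.

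**Theorem 3.3.** *Suppose Assumptions 3.1 and 3.2 hold, and let $\gamma\in(0,1)$. With probability at least $1-\gamma$, for every $\eta\ge0$, every $\eta$-solution $\hat\theta$ satisfies, after relabelling,*
$$
\big|\hat\lambda-\pi-P_n\psi\big|+d(\hat\theta,\theta^*)^2+P_n\big|w^{\hat\theta}-w\big|^2\ \lesssim\ \beta^2+\frac{\mathcal N}{\gamma^2n}+\eta .
$$

The remainder for the weights is thus the *square* of the error bound for the densities and soft labels. The parameter space is unrestricted: we impose no lower bound on the fitted weights or densities.

### 3.3 Gaussian kernels and histograms

In the next three results the distribution is fixed, and $\hat\lambda$ comes from any global maximiser of (1).

**Corollary 3.4.** *Suppose Assumptions 3.1 and 3.2 hold, the views are Euclidean, and each $\rho_j$ is Lipschitz on the support of $X_j$. Suppose each support is covered by $O(h^{-d^*})$ balls of radius $h$. For Gaussian kernels of bandwidth $h\to0$,*
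$$
\hat\lambda-\pi=P_n\psi+O_P\Big(h^2+\frac1{nh^{d^*}}\Big).
$$
*In particular, $\hat\lambda$ is efficient whenever $nh^4\to0$ and $nh^{2d^*}\to\infty$.*

For bounded scalar views the window is $n^{-1/2}\ll h\ll n^{-1/4}$. The same window applies to views on unknown rectifiable curves in any fixed ambient dimension. When $d^*=2$, the choice $h=n^{-1/4}$ still gives $\sqrt n$-consistency.

Since the constant in Theorem 3.3 is polynomial in $\Lambda$, we can also allow unbounded likelihood ratios.

**Corollary 3.5.** *Suppose Assumption 3.1 holds, the views are real, and each $\rho_j$ is Lipschitz. Suppose $X_j$ and $1/\rho_{kj}(X_j)$ have finite moments of all orders. For Gaussian kernels with $h=n^{-b}$ and $1/4<b<1/2$, the estimator $\hat\lambda$ is efficient.*

This covers Gaussian classes that have a common variance within each view and distinct means in three views.

Finally, let $Y_j$ be the cell of a finite partition that contains $X_j$. Then (1) is the ordinary likelihood of the binned data. Gassiat et al. (2018) proved efficiency when the partitions are refined sufficiently slowly. We obtain an explicit speed.

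**Corollary 3.6.** *Suppose Assumptions 3.1 and 3.2 hold. If the partitions have $o(\sqrt n)$ cells and $\beta\to0$, then $\hat\lambda$ is efficient.*

By martingale convergence, $\beta\to0$ for any nested partitions that generate the Borel sets. No smoothness is required.

## 4 Bandwidth and computation

### 4.1 Undersmoothing is necessary

Bandwidths chosen for density estimation are usually of order $n^{-1/5}$, which is outside our window. The term $h^2$ cannot be removed, even for infinitely smooth densities.

**Proposition 4.1.** *There is a model with $m=2$ and $J=3$, satisfying Assumptions 3.1 and 3.2, with the following property. The first view has smooth positive class densities on the circle and uses the wrapped Gaussian kernel. The other views are binary and unsmoothed. If $h\to0$ and $nh^3\to\infty$, every global maximiser satisfies*
$$
\hat\lambda_1-\pi_1=P_n\psi_1+Bh^2+o_P(h^2),\qquad B\ne0 .
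$$

In this model the estimator is not $\sqrt n$-consistent when $h\gg n^{-1/4}$.

### 4.2 The iteration reaches an efficient solution

Theorem 3.3 does not require an exact solution of the non-concave problem.

**Proposition 4.2.** *On the event of Theorem 3.3, let $\theta^0$ be any parameter, possibly data-dependent, with $\lambda^0\ge\pi/\Lambda$ and $f^0\ge f^*/\Lambda$. Among the first $n$ iterates of (2) started at $\theta^0$, the one with the smallest residual $r$ is an $\eta$-solution with*
$$
\eta\lesssim d(\theta^0,\theta^*)^2+\beta^2+\mathcal N/(\gamma^2n).
$$

Within the window of Corollary 3.4, the algorithm therefore converts any such pilot with error $o_P(n^{-1/4})$ into an efficient estimator.

## 5 Discussion

### 5.1 Related work

The nonlinear smoother in (1) comes from work on inverse problems (Eggermont and LaRiccia, 1995). Levine et al. (2011) applied it to mixtures and proved that (2) is monotone. The closest statistical analysis is that of Du Roy de Chaumaray et al. (2025), who establish consistency and rates through the profile smoothed likelihood. Gassiat et al. (2018) identify the efficiency bound and attain it with slowly refined histograms. Moment and spectral estimators are studied by Anandkumar et al. (2014), Song et al. (2014) and Bonhomme et al. (2016).

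Several of our tools are known. Farghly et al. (2025) use shift invariance of log-sum-exp to remove the directions normal to a manifold from a log-smoothed density. Proposition 2.1 applies the same identity to the marginal shared by the classes. Lemma B.1 uses simultaneous diagonalisation (Leurgans et al., 1993), and Lemma B.4 uses the contraction inequality of Maurer (2016). Testing the likelihood equations in a least favourable direction is the classical route to efficiency (van der Vaart, 1998, Chapter 25).

### 5.2 Limitations and further investigations

We assume that $m$ is known. Our overlap conditions exclude classes with different supports, and Corollary 3.5 does not cover Gaussian classes with unequal variances. We show that the upper end of the bandwidth window is necessary, but not the lower end. For $d^*>2$ our bound is slower than $n^{-1/2}$. Proposition 4.2 assumes a pilot estimate and says nothing about random initialisation.

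### 5.3 Conclusion

For overlapping classes and one-dimensional views, maximum smoothed likelihood attains the semiparametric efficiency bound once the bandwidth is undersmoothed. The marginal distributions cancel from the objective, so the remaining error is controlled by the lost label information and the effective number of parameters.

## A Notation and omitted details

We write $\|\cdot\|$ for the $L^2$ norm under the law of $(Z,X,Y)$. We set
$$
H(p,q)^2=\int(\sqrt p-\sqrt q)^2,\qquad q_\theta=\sum_k\lambda_k\prod_jf_{kj},\qquad s=\gamma^{-1}\sqrt{\mathcal N/n}.
$$
Jensen's inequality gives $\mathcal N\ge1$. In Appendices A–C, $O(\cdot)$ hides the same factors as $\lesssim$. Assumption 3.2 gives $w_z\gtrsim1$, so $\mathbb E\max_zF(z,X)^2\lesssim\|F\|^2$ for every $F$.

Almost surely $K_j(X_j^i,\cdot)/\mu_j\in L^2(\mu_j)$, and the positive part of $\log(f/\mu_j)$ lies in $L^2(\mu_j)$ for every density $f$. Thus $L_n$ is well defined with values in $[-\infty,\infty)$.

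**Ascent.** Let $L_n(\theta)$ be finite and let $\tilde\theta$ be the update of $\theta$. Jensen's inequality with weights $w^\theta$ gives the first inequality below, as in Levine et al. (2011). Pinsker's inequality gives the second:
$$
L_n(\tilde\theta)-L_n(\theta)\ge \mathrm{KL}(\tilde\lambda\|\lambda)+\sum_{k,j}\tilde\lambda_k\mathrm{KL}(\tilde f_{kj}\|f_{kj})\ge\frac{r(\theta)^2}{2J^2}.\tag{4}
$$
Global maximisers are therefore $0$-solutions. They exist for Gaussian and histogram kernels, because the update maps into a compact family of weighted kernel estimates on which $e^{L_n}$ is continuous.

**Floored parameters.** Write $V=\alpha_z+\sum_j\varphi_{zj}(y_j)$, where $\alpha_z=\log(\lambda_z/\pi_z)$ and $\varphi_{zj}=\log(f_{zj}/f_{zj}^*)$. Put
$$
\|V\|_*^2=|\alpha|^2+\sum_{z,j}\int\varphi_{zj}^2\,\mu_j .
$$
Call $\theta$ *floored* if all the ratios $\lambda_z/\pi_z$ and $f_{zj}/f^*_{zj}$ are $\gtrsim1$.

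For $t\ge-c$ with $c\ge0$, both $t^2$ and $e^t-1-t$ are at most a universal multiple of $(1+c)^2(e^{t/2}-1)^2$. Also $\mu_j\le\Lambda f^*_{zj}$ and $\mathbb E[e^{\varphi_{Zj}}\mid Z]=1$. So a floored $\theta$ with $d=d(\theta,\theta^*)$ satisfies
$$
\|V\|_*\lesssim d,\qquad \mathbb E[\varphi_{Zj}\mid Z]=O(d^2),\qquad \mathbb E[e^{T}-1-T]\lesssim d^2\tag{5}
$$
for $T=\alpha_Z$ and for $T=\alpha_Z+\varphi_{Zj}(Y_j)$.

## B Lemmata

### B.1 Stability of the decomposition

**Lemma B.1.** *Let $\theta_0=(\pi,f^0)$ describe a mixture satisfying Assumption 3.1. Every $\theta$ has a relabelling with $|\lambda-\pi|\lesssim H(q_\theta,q_{\theta_0})$. If Assumption 3.2 also holds, this relabelling satisfies $d(\theta,\theta_0)\lesssim H(q_\theta,q_{\theta_0})$. It is the identity when $d(\theta,\theta_0)$ is sufficiently small.*

*Proof.* Let $\epsilon=H(q_\theta,q_{\theta_0})$. We may assume $\epsilon\le\Lambda^{-C}$ for a large $C$, since the bounds are otherwise trivial.

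For $j\le3$, define $u_j=D_\pi\mathbb E[\rho_j\rho_j^\top]^{-1}\rho_j$, where $D_\pi=\operatorname{diag}(\pi)$. Then $|u_j|\le\Lambda$ and $\int u_{aj}f^0_{kj}=\delta_{ak}$. Let $(A_j)_{ak}=\int u_{aj}f_{kj}$. Expectations of these bounded functions and their products differ by $O(\epsilon)$ under the two mixtures. Hence
$$
A_j\lambda=\pi+O(\epsilon),\qquad A_1D_\lambda A_2^\top=D_\pi+O(\epsilon),\qquad A_1\operatorname{diag}\big((A_3)_{c\cdot}\big)D_\lambda A_2^\top=\pi_cE_c+O(\epsilon),
$$
where $E_c$ has a single one, in position $(c,c)$.

The second relation gives $\|A_1^{-1}\|_{\rm op}\lesssim1$. Multiplying the third by the inverse of the second gives $A_1\operatorname{diag}((A_3)_{c\cdot})A_1^{-1}=E_c+O(\epsilon)$. Therefore
$$
(A_1)_{ak}\big((A_3)_{ck}-\delta_{ac}\big)=O(\epsilon)\quad\text{for all }a,c,k.\tag{6}
$$
Column $k$ of $A_1$ has an entry of magnitude $\gtrsim1$, say in row $\sigma(k)$. By (6), $(A_3)_{ck}=\delta_{c\sigma(k)}+O(\epsilon)$. The relation $A_3\lambda=\pi+O(\epsilon)$ forces $\sigma$ to be onto. Near $\theta_0$ it is the identity, because $A_3$ is then near $I$.

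After relabelling, $A_3=I+O(\epsilon)$ and $\lambda=\pi+O(\epsilon)$. Taking $c=k\ne a$ in (6) shows that $A_1$ is diagonal up to $O(\epsilon)$. Then $A_1\lambda=\pi+O(\epsilon)$ gives $A_1=I+O(\epsilon)$.

Now fix any view $j$ and choose $j'\in\{1,3\}\setminus\{j\}$. Let $p$ and $p^0$ be the $j$th marginals of the two mixtures. Put $\Delta_c=\lambda_cf_{cj}-\pi_cf^0_{cj}$ and $\Delta=\sum_c|\Delta_c|$. Then
$$
\Delta_c=\int u_{cj'}(x_{j'})(q_\theta-q_{\theta_0})\,dx_{-j}+O(\epsilon)\,p .
$$
By Cauchy–Schwarz, the square of the integral is at most $2\Lambda^2(p+p^0)\int(\sqrt{q_\theta}-\sqrt{q_{\theta_0}})^2dx_{-j}$. Thus $\int\Delta^2/(p+p^0)\lesssim\epsilon^2$.

Assumption 3.2 gives $\pi_cf^0_{cj}\ge p^0/\Lambda$. Since $p+p^0\le2p^0+\Delta$,
$$
\Big(\sqrt{\lambda_cf_{cj}}-\sqrt{\pi_cf^0_{cj}}\Big)^2\le\min\{\Delta,\ \Lambda\Delta^2/p^0\}\lesssim\frac{\Delta^2}{p+p^0}.
$$
Integrating and using $\lambda=\pi+O(\epsilon)$ completes the proof. ∎

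### B.2 The least favourable direction

Fix a class and drop its index from $\chi$ and $\psi$. Let $\mathcal A$ be the space of additive functions with square-integrable summands. It is the orthogonal sum of the functions of $Z$ and, for each $j$, the functions of $(Z,X_j)$ that are centred given $Z$. In particular, it is closed.

**Lemma B.2.** *Under Assumption 3.1, equation (3) has a unique solution in $\mathcal T$. If Assumption 3.2 also holds, then*
$$
\|F\|\lesssim\|\mathbb E[F\mid X]\|\qquad\text{for all }F\in\mathcal A.\tag{7}
$$
*In that case $\psi=\mathbb E[a\mid X]$ with $a(z,x)=\sum_j\mathsf a_j(z,\rho_j(x_j))$. Each $\mathsf a_j(z,\cdot)$ is bounded and Lipschitz, with constants $\lesssim1$, on the probability vectors whose entries are at least $1/\Lambda$.*

*Proof.* Let $F=F_0(z)+\sum_jF_j(z,x_j)$ have bounded summands, with $\mathbb EF_0=0$ and $\mathbb E[F_j\mid Z]=0$. Multiply the weights by $1+tF_0$ and the class laws by $1+tF_j$. As $t\downarrow0$,
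$$
H/t\to\tfrac12\|\mathbb E[F\mid X]\|,\qquad \lim d/t\ge\tfrac12\|F\|,
$$
and the chosen weight has derivative $\mathbb E[\chi F]$.

Lemma B.1 gives $|\mathbb E[\chi F]|\lesssim\|\mathbb E[F\mid X]\|$, and under overlap it gives (7). Both bounds extend to uncentred $F$ by orthogonality and to $\mathcal A$ by density. The Riesz theorem gives $\psi$. By (7), $\psi=\mathbb E[a\mid X]$ for some $a=\sum_ja_j\in\mathcal A$ with $\|a_j\|\le\|a\|\lesssim1$.

Fix $j$. Let $g_k$ be the density of $X_{-j}$ given $Z=k$ with respect to its marginal law, so that $\sum_k\pi_kg_k=1$. Writing $\rho=\rho_j(x_j)$, we have $w_l=\rho_lg_l/(\rho\cdot g)$ and $1/\Lambda\le\rho\cdot g\le\Lambda$.

Equation (3) says that $\mathbb E[\psi\mid Z=k,X_j=x_j]=\chi(k)$. With $a_{-j}=a-a_j$, this reads
$$
\sum_lG_{kl}(\rho)\,\rho_l\,a_j(l,x_j)=\chi(k)-\sum_l\rho_l\,\mathbb E\Big[\frac{g_kg_l\,a_{-j}(l,X_{-j})}{\rho\cdot g}\Big],\qquad G(\rho)=\mathbb E\Big[\frac{gg^\top}{\rho\cdot g}\Big].\tag{8}
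$$
The expectations are over $X_{-j}$, with $\rho$ held fixed.

For $j'\in\{1,2,3\}\setminus\{j\}$ we have $\mathbb E[g\mid X_{j'}]=D_\pi^{-1}\rho_{j'}$, so $G(\rho)\succeq I/\Lambda^2$. By overlap, $\mathbb E|a_{-j}(l,X_{-j})|\lesssim1$. Thus $G$ and the right side of (8) are bounded and Lipschitz in $\rho$, with constants $\lesssim1$. Solving (8) gives $\mathsf a_j$. ∎

### B.3 Smoothing error

Let $\xi(z,x,y)=\sum_j\log\big(\bar\rho_{zj}(y_j)/\rho_{zj}(x_j)\big)$, so that $\zeta=\mathbb E[\xi\mid Z,X]$. Let $\bar a=\mathbb E[a\mid Z,Y]$. This function is additive in $(z,y)$, with summands bounded by $O(1)$.

**Lemma B.3.** *Under Assumptions 3.1 and 3.2,*
$$
\|\zeta\|+\|a-\bar a\|+\|a-K\bar a\|\lesssim\beta,\qquad |\mathbb E\zeta|+|\mathbb E[\zeta\chi]|+|\mathbb E[\zeta a]|\lesssim\beta^2 .
$$

*Proof.* The logarithm is $\Lambda$-Lipschitz on $[1/\Lambda,1]$, so $\|\zeta\|\le\|\xi\|\lesssim\beta$. Comparing $\bar a$ with the predictor $\sum_j\mathsf a_j(Z,\bar\rho_j(Y_j))$ gives $\|a-\bar a\|\lesssim\beta$. Since $K\bar a=\mathbb E[\bar a\mid Z,X]$, the same bound holds for $\|a-K\bar a\|$.

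Let $c(Z,Y)$ be bounded. Conditioning on $(Z,X_j,Y_j)$ reduces the $j$th term of $\mathbb E[\xi c]$ to
$$
\sum_k\mathbb E\big[c_j(k,Y_j)\,\rho_{kj}\log(\bar\rho_{kj}/\rho_{kj})\big],\qquad |c_j|\le\|c\|_\infty .
$$
Now $\rho\log(\bar\rho/\rho)=\bar\rho-\rho+O((\bar\rho-\rho)^2)$, and $\bar\rho_{kj}-\rho_{kj}$ is centred given $Y_j$. Hence $|\mathbb E[\xi c]|\lesssim\|c\|_\infty\beta^2$. Apply this to $c=1,\chi,\bar a$, and use $\mathbb E[\zeta a]=\mathbb E[\xi\bar a]+\mathbb E[\xi(a-\bar a)]$. ∎

### B.4 Uniform concentration

**Lemma B.4.** *Let $\Phi(x,v)$ be Lipschitz in $v\in\mathbb R^m$, with constant $\lesssim1$. With probability at least $1-\gamma$, simultaneously for all $V$ with $\|V\|_*<\infty$,*
$$
\big|(P_n-P)[\Phi(\cdot,KV)-\Phi(\cdot,0)]\big|\lesssim s^2+s^{1/2}\|V\|_*^{3/2}.
$$

*Proof.* Let $S(t)$ be the supremum of the left side over $\|V\|_*\le t$. Maurer (2016, Corollary 4) shows that, for $L$-Lipschitz functions $\Phi_i$ and independent random signs,
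$$
\mathbb E\sup_v\sum_i\sigma_i\Phi_i(v_i)\le\sqrt2L\,\mathbb E\sup_v\sum_{i,z}\sigma_{iz}v_{iz},
$$
where $v$ ranges over a set of $n$-tuples of vectors. In our case
$$
\sum_i\sigma_{iz}K_j\varphi_{zj}(X_j^i)=\Big\langle\varphi_{zj},\ \sum_i\sigma_{iz}K_j(X^i_j,\cdot)/\mu_j\Big\rangle_{L^2(\mu_j)},
$$
and the second factor has expected squared norm at most $n\mathcal N$. The terms $\alpha_z$ contribute $O(t\sqrt n)$. Since the class contains $V=0$, symmetrisation yields $\mathbb ES(t)\lesssim t\sqrt{\mathcal N/n}=t\gamma s$.

For $C$ large enough, Markov's inequality and a union bound give $S(2^is)\le\Lambda^C2^{3i/2}s^2$ for all integers $i\ge0$, with probability at least $1-\gamma$. This implies the claim. ∎

## C Proof of Theorem 3.3

We apply Lemma B.4 to $m+2$ fixed functions $\Phi$. We also apply Chebyshev's bound $|(P_n-P)F|\le s\|F\|$ to $m+1$ fixed functions $F$. Dividing $\gamma$ by $2m+3$, we work on the event where all these bounds hold.

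Put $\delta^2=\beta^2+s^2+\eta$. The left side of the theorem is $\lesssim1$, so we may assume $\beta^2\le1/(2\Lambda)$. Then $\mathbb E[\bar\rho_j\bar\rho_j^\top]\succeq\mathbb E[\rho_j\rho_j^\top]-\beta^2I$, and the jittered model satisfies both assumptions with constant $2\Lambda$.

### C.1 The population objective

We claim that, for floored $\theta$,
$$
\mathbb EV+\mathbb E\zeta\ \le\ P\ell_\theta\ \le\ -H(q_\theta,q_{\theta^*})^2.\tag{9}
$$
The lower bound is Jensen's inequality with weights $w$.

For the upper bound, let $R(x)=\sum_z\pi_z^{1-J}\prod_j\rho_{zj}(x_j)$. This is the density of $X$ relative to the product of its marginals. Let $\bar R=q_{\theta^*}/\prod_j\mu_j$ be its counterpart for $Y$. Convexity of log-sum-exp gives
$$
P\ell_\theta\le\mathbb E\log\sum_zw_z(X)e^{V(z,Y)+\xi(z,X,Y)}=\mathbb E\log\frac{q_\theta}{q_{\theta^*}}(Y)+\mathbb E\log\bar R(Y)-\mathbb E\log R(X).
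$$
The first term is $-\mathrm{KL}(q_{\theta^*}\|q_\theta)\le-H^2$. The remaining difference is non-positive by data processing. This proves (9).

### C.2 Localising the solution

By Lemma B.1 there is $\kappa\le1$, with $\kappa\gtrsim1$, such that $H(q_\theta,q_{\theta^*})^2\ge\kappa\,d(\theta,\theta^*)^2$ for the best labelling of any $\theta$. Give $\hat\theta$ its best labelling. Set $\hat d=d(\hat\theta,\theta^*)$ and $\varepsilon=\kappa/64$.

The log-ratios of $\hat\theta$ need not be controlled by $\hat d$, so we raise its small values. Define
$$
\theta^+=(\hat\lambda\vee\varepsilon\pi,\ \hat f\vee\varepsilon f^*),
$$
and let $\theta'$ be obtained by normalising the weights and each density.

Where $\hat f<\varepsilon f^*$, we have $f^*\le4(\sqrt{f^*}-\sqrt{\hat f})^2$, and the same holds for the weights. The total added mass is therefore at most $4\varepsilon\hat d^2$. Raising and normalising each move the square-root parameter by at most the square root of this mass. Consequently
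$$
d(\theta',\hat\theta)\le4\sqrt\varepsilon\,\hat d\le\hat d/2,\qquad \ell_{\hat\theta}\le\ell_{\theta^+}\le\ell_{\theta'}+4\varepsilon\hat d^2 .
$$
Thus $\theta'$ is floored, $d(\theta',\theta^*)\le3\hat d/2$, and every relabelling of $\theta'$ is at distance at least $\hat d/2$ from $\theta^*$.

Apply the upper bound in (9) to $\theta'$ and the lower bound to $\theta^*$. Then use (5), Lemma B.3, and Lemma B.4 with $\Phi(x,v)=\log\sum_zw_ze^{\zeta_z+v_z}$. We obtain
$$
P_n(\ell_{\hat\theta}-\ell_{\theta^*})\le P_n(\ell_{\theta^+}-\ell_{\theta^*})\le-\frac{3\kappa}{16}\hat d^2+O\big(\beta^2+s^2+s^{1/2}\hat d^{3/2}\big).\tag{10}
$$
So far $\hat\theta$ could be any parameter. For an $\eta$-solution the left side is at least $-\eta$. Young's inequality then gives
$$
\hat d\lesssim\delta,\qquad P_n(\ell_{\theta^+}-\ell_{\hat\theta})\lesssim\delta^2 .
$$

Raising the parameters increases every term of the mixture sum, so $w^{\theta^+}_z\ge w_z^{\hat\theta}e^{\ell_{\hat\theta}-\ell_{\theta^+}}$. Hence $\sum_z|w_z^{\theta^+}-w_z^{\hat\theta}|\le2(\ell_{\theta^+}-\ell_{\hat\theta})$. Normalisation changes the soft labels by a further $O(\hat d^2)$. The weights and densities of $\theta'$ and $\hat\theta$ differ by $O(\hat d^2)$ in $L^1$. Therefore
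$$
P_n|w^{\theta'}-w^{\hat\theta}|+|\lambda'-\hat\lambda|+r(\theta')\lesssim\delta^2.\tag{11}
$$
It remains to analyse the floored approximate fixed point $\theta'$.

### C.3 Linearising the fixed-point equation

Let $\theta$ be floored, with $d=d(\theta,\theta^*)$. Let $c(z,y)=\sum_jc_j(z,y_j)$, with $|c_j|\le M$. We claim that
$$
\mathbb E[Vc]-\mathbb E\operatorname{Cov}(U,Kc\mid X)=(P_n-P)\sum_zw_z^\theta Kc(z,\cdot)+O\big(M(r(\theta)+d^2+\|\zeta\|^2)\big).\tag{12}
$$
Here and below, population expectations hold $\theta$ fixed.

Integrating the two sides of (2) against $c_j$ gives
$$
P_n\sum_zw^\theta_zKc(z,\cdot)=\sum_j\mathbb E\big[e^{\alpha_Z+\varphi_{Zj}}c_j\big]+O(Mr(\theta)).
$$
By (5), we can replace the exponential by $1+\alpha_Z+\varphi_{Zj}$ at a cost of $O(Md^2)$. For $j'\ne j$, conditional independence and (5) give $\mathbb E[\varphi_{Zj'}c_j]=O(Md^2)$. The sum on the right is therefore $\mathbb Ec+\mathbb E[Vc]+O(Md^2)$.

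The softmax function has bounded second derivatives. By Proposition 2.1,
$$
P\sum_zw_z^\theta Kc(z,\cdot)=\mathbb Ec+\mathbb E\operatorname{Cov}(U,Kc\mid X)+O(M\|U\|^2),
$$
and $\|U\|\lesssim d+\|\zeta\|$. Subtracting proves (12).

### C.4 Extracting the influence function

Take $c=\bar a$ in (12), and put $D=d+\|\zeta\|+s$. The tower property gives
$$
\mathbb E[V\bar a]=\mathbb E[Va]=\mathbb E[(KV)a]=\mathbb E[Ua]-\mathbb E[\zeta a].
$$
Since $U\in\mathcal A$, Lemma B.3 and (3) give
$$
\mathbb E\operatorname{Cov}(U,K\bar a\mid X)=\mathbb E[Ua]-\mathbb E[U\psi]+O(D\beta)=\mathbb E[Ua]-\mathbb E[U\chi]+O(D\beta).
$$
For $\chi=\chi_k$, (5) gives $\mathbb E[U\chi]=\lambda_k-\pi_k+\mathbb E[\zeta\chi]+O(d^2)$.

For the empirical term in (12), apply Lemma B.4 to
$$
\Phi(x,v)=\frac{\sum_zw_ze^{\zeta_z+v_z}K\bar a(z,x)}{\sum_zw_ze^{\zeta_z+v_z}} .
$$
By Lemma B.3, $\|\Phi(\cdot,0)-\psi_k\|\lesssim\beta$. Also $P\psi_k=0$, by (3) with $F=1$. Chebyshev's bound shows that the empirical term is $P_n\psi_k+O(D^2+s\beta)$. Combining these identities,
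$$
\lambda_k-\pi_k=P_n\psi_k+\mathbb E[\zeta(a-\chi)]+O\big(r(\theta)+D(D+\beta)\big).\tag{13}
$$

For $\theta=\theta'$ we have $D\lesssim\delta$. Equation (13), Lemma B.3 and (11) give the bound for the weights.

Finally, take $\Phi(x,v)=|\operatorname{softmax}(\log w+\zeta+v)-w|^2$. Then $P\Phi(\cdot,KV)\lesssim\|U\|^2\lesssim\delta^2$ and $\|\Phi(\cdot,0)\|\lesssim\beta$. Lemma B.4 and Chebyshev's bound give $P_n|w^{\theta'}-w|^2\lesssim\delta^2$. By (11), the same holds for $\hat\theta$. ∎

## D Proofs of other results

In asymptotic statements, constants may now depend on the fixed model.

### D.1 Proof of Corollary 3.4

Extend $\rho_j$ to a Lipschitz function on the ambient space. Conditional expectation is the best predictor, so
$$
\beta^2\le\sum_j\mathbb E|\rho_j(X_j)-\rho_j(Y_j)|^2=O(h^2).
$$
Also $\mathcal N\le\sum_j\int\sup_xK_j(x,y)\,dy$, where the supremum is over the support of $X_j$. By scaling, each covering ball of radius $h$ contributes at most a constant. Thus $\mathcal N=O(h^{-d^*})$, and Theorem 3.3 applies. ∎

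### D.2 Proof of Corollary 3.5

Fix a small $\iota>0$, and let
$$
S_j=\{x:|x|\le n^\iota,\ \min_k\rho_{kj}(x)\ge n^{-\iota}\},\qquad S=\prod_jS_j .
$$
The probability that $X\notin S$ decays faster than every power of $n$. Conditioning each observation on $S$ therefore changes the law of the sample by $o(1)$ in total variation.

The conditioned model is again a multi-view mixture. Its weights are $\pi+o(1/n)$, and $w$ is unchanged on $S$. Its single-view class probabilities are proportional to $\rho_{kj}\prod_{j'\ne j}\mathbb P(X_{j'}\in S_{j'}\mid Z=k)$. It therefore satisfies both assumptions with $\Lambda=O(n^\iota)$, and it has $\beta=O(h)$ and $\mathcal N=O(n^\iota/h)$. For $\iota$ small enough, Theorem 3.3 gives
$$
\hat\lambda-\pi=P_n\psi^{(n)}+o_P(n^{-1/2}),
$$
where $\psi^{(n)}$ belongs to the conditioned model.

Work with one coordinate. Extend each summand of its direction $a^{(n)}$ by zero outside $S_j$, and extend $\psi^{(n)}$ as $\mathbb E[a^{(n)}\mid X]\in\mathcal T$. These functions are bounded by a power of $n$. Comparing (3) in the two models gives, for additive $F$ with bounded summands and every $\nu>0$,
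$$
\mathbb E[(\psi^{(n)}-\psi)F]=O(n^{-\nu}\|F\|_\infty).
$$
Taking $F=a^{(n)}$ shows that $\langle\psi^{(n)}-\psi,\psi^{(n)}\rangle\to0$, so $\|\psi^{(n)}\|$ is bounded. Taking fixed $F$ and using density in $\mathcal T$ gives $\langle\psi^{(n)}-\psi,\psi\rangle\to0$. Hence $\|\psi^{(n)}-\psi\|\to0$. Taking $F=1$ gives $P\psi^{(n)}=o(1/n)$. It follows that $P_n(\psi^{(n)}-\psi)=o_P(n^{-1/2})$. ∎

### D.3 Proof of Corollary 3.6

For large $n$, the binned model satisfies both assumptions with constant $2\Lambda$. Apply Theorem 3.3 to this model with identity kernels, whose smoothing loss is zero. Since $\mathcal N=o(\sqrt n)$, we get $\hat\lambda-\pi=P_n\psi^Y+o_P(n^{-1/2})$, where $\psi^Y=\mathbb E[a^Y\mid Y]$ is the influence function of the binned model.

Work with one coordinate and put $c=a^Y-\bar a$. This function is uniformly bounded, and it is additive in both $(z,y)$ and $(z,x)$. The posteriors of $Z$ given $X$ and given $Y$ differ by $O(\beta)$ in $L^2$. Together with Lemma B.3, this shows that $\mathbb E[c\mid X]$ and $\mathbb E[c\mid Y]$ are both within $O(\beta)$ of $\psi^Y-\psi$. Applying (3) in each model,
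$$
\|\psi^Y-\psi\|^2=\mathbb E[\psi^Yc]-\mathbb E[\psi c]+O(\beta)=O(\beta)\to0 .
$$
Both influence functions are centred, and the result follows. ∎

### D.4 Proof of Proposition 4.1

Start with any two distinct smooth positive densities on the circle, and two distinct non-degenerate Bernoulli laws in each remaining view. Then $\beta=O(h)$, $\|\zeta\|=O(h^2)$ and $\mathcal N=O(1/h)$. For fixed $\gamma$ we have $s=o(h)$. Theorem 3.3 gives $d=d(\hat\theta,\theta^*)=O_P(h)$.

**The remainder in (13) is $o_P(h^2)$.** Expanding the kernel in Fourier series shows that
$$
\sup_y\big|(P_n-P)[w_kK_1(\cdot,y)]\big|=O_P\big(1/(h\sqrt n)\big)=o_P(1).
$$
In particular, $\sup_yP_nK_1(\cdot,y)^2=O_P(1/h)$. By Cauchy–Schwarz and Theorem 3.3, replacing $w$ by $w^{\hat\theta}$ changes $P_n[w_kK_1(\cdot,y)]$ by $O_P(\sqrt h)$, uniformly in $y$. Since $\hat\theta$ is a fixed point, $\varphi_{z1}\to0$ uniformly in probability. The other summands of $V$ converge because $d\to0$. Thus $\hat\theta$ is floored with probability tending to one.

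Apply (12) with $c=V$ and $M=o_P(1)$. Lemma B.4, with $\Phi(x,v)=\sum_z\operatorname{softmax}(\log w+\zeta+v)_z\max\{-1,\min\{v_z,1\}\}$, shows that its empirical term is $o_P(h^2)$. The term involving $\zeta$ is $O_P(h^3)$. Hence
$$
\|V\|^2-\mathbb E\operatorname{Var}(KV\mid X)=o_P(h^2).
$$
Given $X$, the variables $Z$ and $Y$ are independent, so
$$
\mathbb E\operatorname{Var}(KV\mid X)\le\mathbb E\operatorname{Var}(V\mid X,Y)\le\mathbb E\operatorname{Var}(V\mid Y).
$$
Therefore $\|\mathbb E[V\mid Y]\|=o_P(h)$, and (7) for the jittered model gives $\|V\|=o_P(h)$. Boundedness, orthogonality and (5) give $d\lesssim\|V\|_*\lesssim\|V\|+d^2$. So $D=o_P(h)$, and (13) becomes
$$
\hat\lambda_1-\pi_1=P_n\psi_1+\mathbb E[\zeta(a-\chi)]+o_P(h^2).
$$

**The coefficient.** Let $p$ be the density of $X_1$, let $t=\rho_{11}$, and let $c=\mathbb E[a-\chi\mid Z,X_1]$. Equation (3), applied to functions of $X_1$ alone, gives $\mathbb E[c\mid X_1]=0$. We can thus write
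$$
t\,c(1,\cdot)=-(1-t)\,c(2,\cdot)=v(t).
$$
Since the other views are finite, (8) shows that $v$ is a rational function of $t$. It is not identically zero, because (3) gives $\mathbb E[c\chi]=\mathbb E(\psi-\chi)^2$. This is positive, as $Z$ is not a function of $X$.

Put $g(t)=1/(t(1-t))$. Primes denote derivatives in $x$, and dots denote derivatives in $t$. Taylor expansion gives $\bar\rho_{11}=t+\frac{h^2}2(t''+2t'p'/p)+O(h^4)$, and then
$$
\zeta(1,\cdot)-\zeta(2,\cdot)=\frac{h^2}2\Big(2g\frac{(pt')'}p+\dot g\,t'^2\Big)+O(h^4).
$$
Multiplying by $vp$ and integrating by parts gives $\mathbb E[\zeta(a-\chi)]=Bh^2+O(h^4)$, where
$$
B=-\mathbb E\big[t'(X_1)^2\,\Psi(t(X_1))\big],\qquad\Psi=\sqrt g\,\frac{d}{dt}\big(v\sqrt g\big).
$$

**The coefficient can be made non-zero.** Replace $X_1$ by $T(X_1)$ for a smooth diffeomorphism $T$ of the circle. This leaves $v$ unchanged and inserts the factor $T'(X_1)^{-2}$ in the expectation defining $B$. Up to a constant multiple, this factor can be any smooth positive function.

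If $B$ vanished for every $T$, then $t'^2\Psi(t)$ would vanish identically. Since $t$ is non-constant, $v$ would be a multiple of $\sqrt{t(1-t)}$ on an interval. No non-zero rational function has this form. Some $T$ therefore gives $B\ne0$. ∎

### D.5 Proof of Proposition 4.2

Put $\eta_0=d(\theta^0,\theta^*)^2+\beta^2+s^2$, so that $\eta_0\ge1/n$. The parameter $\theta^0$ is floored. By (5), (9) and Lemma B.3, we have $P\ell_{\theta^0}\ge-\Lambda^C\eta_0$ and $P\ell_{\theta^*}\le0$. Lemma B.4 then gives $L_n(\theta^*)-L_n(\theta^0)\lesssim\eta_0$. By (4), the same bound holds for every iterate.

By (10), $\sup_\theta L_n(\theta)-L_n(\theta^*)\lesssim\eta_0$. Summing (4) over $n$ steps shows that the smallest residual is $\lesssim\sqrt{\eta_0/n}\le\eta_0$. ∎
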